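# How large must a convex hull be for empirical risk minimization to be optimal for Model Selection aggregation?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lecué and Mendelson showed that empirical risk minimization (ERM) in the convex hull of a dictionary is suboptimal for model selection aggregation, by an example whose risk decreases as the dictionary grows. We determine how far this decrease can go. A bounded dictionary of $M\ge n$ functions, with $\log M\lesssim n$, is enlarged to $N\ge M^6$ bounded functions. The new functions may use an independent auxiliary variable and the law of the design, but not the data. For subgaussian, non-degenerate noise and worst-case tie-breaking, the best residual that ERM in the enlarged hull can guarantee is of order

$$\frac1{\log N}\sqrt{\frac{\log M}{n}}+\frac{\log M}{n}.$$

The upper bound is obtained by adding pure noise features, and the lower bound holds for every bounded enlargement. In this setting, ERM in a convex hull can therefore be made optimal, and this requires $\log N$ to be of order $\max\{\log M,\sqrt{n/\log M}\}$.

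## 1 Introduction and main results

Let $(X_i,Y_i)_{i\le n}$ be independent copies of a couple $(X,Y)\in\mathcal X\times\mathbb R$, and let $F=\{f_1,\dots,f_M\}$ be a dictionary of functions bounded by $1$. Denote the quadratic risk by $R$. The *Model Selection (MS) aggregation* problem asks for a procedure $\tilde f$ with a small residual $R(\tilde f)-\min_FR$. The optimal rate is $(\log M)/n$ [22]. It is attained by the procedures of [2, 15, 17] and, in expectation, by exponential weights [10].

ERM in $\mathrm{conv}(F)$ is optimal for convex aggregation [16, 14, 4], but not for (MS) aggregation [15, 16]. For $\sqrt n\le M\le\exp(cn^{1/3})$, Lecué and Mendelson [16] gave a dictionary on which its residual is of exact order

$$\big(n\log(eM/\sqrt n)\big)^{-1/2}. \tag{1.1}$$

This quantity decreases with $M$, although the additional functions are independent of $Y$. Related effects have been observed since: noise features act as a ridge penalty in minimum norm interpolation [13], and least squares may perform better on the larger of two nested convex sets [1]. To our knowledge, the following questions raised by (1.1) have not been answered. Does a suitable enlargement help for every dictionary? Can it bring ERM down to the optimal rate? If so, how many functions are needed?

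To make room for new functions, attach to each observation an independent variable $U$, uniform on $[0,1]$, and set $R(g)=\mathbb E(Y-g(X,U))^2$. An *enlargement* of $F$ is a finite set $G\supset F$ of functions on $\mathcal X\times[0,1]$, chosen before the data are seen. We study

$$\hat g\in\operatorname*{argmin}_{g\in\mathrm{conv}(G)}\frac1n\sum_{i=1}^n\big(Y_i-g(X_i,U_i)\big)^2 .$$

The first result limits what any enlargement can achieve. In its statement, $G$ is ordered arbitrarily, and ties are broken by taking the lexicographically smallest vector of convex weights.

**Theorem A.** *There is an absolute constant $c_1>0$, and for every $B\ge1$ a constant $c_0(B)>0$, with the following property. Let $2\le n\le M\le N$ and $\log N\le c_0\sqrt{n/\log M}$. Let $X$ be uniform on $\{-1,1\}^{M-1}$, let $F$ consist of $0$ and the coordinate functions, and let $Y$ be a standard gaussian variable independent of $(X,U)$. Then for every enlargement $G$ consisting of at most $N$ functions bounded by $B$,*

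$$\mathbb ER(\hat g)\ge\min_{f\in F}R(f)+\frac{c_1}{\log N}\sqrt{\frac{\log M}{n}} .$$

When $\log N\sim\log M$, this is the rate (1.1). Unlike the argument in [16], the proof uses no independence, orthogonality or norm equivalence for the functions added to $F$.

The second result shows that this rate can be achieved for every dictionary. We assume that

$$\mathbb E\big[\exp(Y^2/b^2)\,|\,X\big]\le2\qquad\text{and}\qquad\min_{f\in F}R(f)\ge\kappa^2 . \tag{1.2}$$

The first condition covers bounded outputs as well as gaussian noise. The model need not be well specified.

**Theorem B.** *For every $b\ge1$ and $\kappa>0$ there are positive constants $c_0,c_1,B_0$ with the following property. Let $M\ge2$, $\log M\le c_0n$ and $N\ge(Mn)^3$. For every dictionary $F$ of $M$ functions bounded by $1$ and every law of $X$, there is an enlargement $G$ of at most $N$ functions bounded by $B_0$ such that, for every $Y$ satisfying (1.2) and every $u>0$, with probability at least $1-e^{-u}$, every empirical minimizer in $\mathrm{conv}(G)$ satisfies*

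$$R(\hat g)\le\min_{f\in F}R(f)+c_1\Big(\frac1{\log N}\sqrt{\frac{\log M}{n}}+\frac{\log M+u}{n}\Big).$$

To combine the two theorems, fix $b\ge3$, $\kappa\le1$ and $B\ge B_0$, and put

$$\psi_n(M,N)=\sup_{F,\,P^X}\ \inf_G\ \sup_{Y}\ \mathbb E\sup_{\hat g}\Big(R(\hat g)-\min_FR\Big).$$

Here $G$ ranges over enlargements of at most $N$ functions bounded by $B$, $Y$ over outputs satisfying (1.2), and $\hat g$ over empirical minimizers.

**Corollary 1.1.** *If $2\le n\le M\le e^{cn}$ and $N\ge M^6$, then, with constants depending only on $b,\kappa,B$,*

$$\psi_n(M,N)\sim\frac1{\log N}\sqrt{\frac{\log M}{n}}+\frac{\log M}{n}.$$

**Proof.** Theorem B gives the upper bound. The lower bound $c(\log M)/n$ holds for every procedure, as in [22]: apply Fano's lemma to the functions $f_j(x)=\epsilon x_j$ on $\{-1,1\}^M$, with $\epsilon^2=c(\log M)/n$ and $Y=f_j(X)+\mathcal N(0,1)$. The first term comes from Theorem A when that theorem applies, and is $O((\log M)/n)$ otherwise. ∎

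Consequently, the smallest enlargement that guarantees the optimal rate has

$$\log N\sim\max\Big\{\log M,\sqrt{n/\log M}\Big\}.$$

The two terms meet at $\log M\sim n^{1/3}$, which is also where the range of (1.1) ends. Beyond that point, polynomially many functions suffice.

The auxiliary variable cannot be dropped. The Appendix gives a dictionary for which no enlargement by functions of $X$ alone improves on $\sqrt{(\log M)/n}$. We do not prove Theorem A for bounded noise or for arbitrary tie-breaking, and we do not claim that Theorem B is sharp for $M<n$.

**Notation.** $P$ and $P_n$ denote the true and empirical means, $|\cdot|$ is the Euclidean norm (or the cardinality of a set), and $B_q^p$ is the unit ball of $\ell_q^p$. The constants $c,C$, and those implicit in $\lesssim$, may change from line to line. They are absolute in Section 3 and may depend on $b,\kappa$ in Section 4.

## 2 On noise features as a linear penalty

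This section explains the ideas and is not used in the proofs.

Give ERM $p$ independent noise features and an $\ell_1$ budget $a$ for their coefficients. It lowers the empirical risk by about $a\sqrt{(\log p)/n}$. By the mechanism behind (1.1), it raises the true risk by only about $a/\sqrt{n\log p}$. The ratio of these two quantities is $\log p$.

Now give each $f_k$ its own budget $a_k$. The combination $\sum\lambda_kf_k$ receives the budget $\sum\lambda_ka_k$, so the noise features act as a penalty that is linear in $\lambda$. We will see that a well chosen linear penalty of size $\sqrt{(\log M)/n}$ makes ERM optimal. Its cost in true risk is that size divided by $\log p$.

Theorem A says that the ratio $\log N$ cannot be improved. The main difficulty is the passage from the empirical norm to the true norm. The uniform comparison between them (Lemma 3.1) has an error larger than $(\log N)/n$. This exceeds the quantity to be bounded once $\log N$ passes roughly $n^{1/4}$. We therefore condition on the face that contains $\hat g$ and bound the variance of $\hat g$ inside that face. The resulting bound decomposes into vectors of small $\ell_1$ norm, on which the comparison is accurate enough.

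## 3 Proof of the lower bound (Theorem A)

### 3.1 Two lemmas

The first lemma combines covering by multiplicative weights [24] with a decomposition into level sets as in [9]. We include a proof because we need a single factor $\log n$.

**Lemma 3.1.** *Let $n,N\ge2$ and let $g_1,\dots,g_N$ be bounded by $B$. With probability at least $3/4$, for every $x\in\mathbb R^N$ the function $g_x=\sum x_vg_v$ satisfies*

$$nP_ng_x^2\le C_0\,nPg_x^2+C_0B^2\log N\log n\,\|x\|_1^2 .$$

**Proof.** By homogeneity, take $B=1$ and consider $g=g_\lambda$, where $\lambda$ is a probability on the $2N$ functions $\pm g_v$. Let $Z_1,\dots,Z_{2n}$ be the sample followed by an independent copy, whose empirical mean is $P_n'$. Put $\tau_l=2^{-l}$ for $1\le l\le\lceil\log_2n\rceil$.

Start from the uniform probability $\mu$ on the $2N$ functions. An *update* multiplies the weight of each function $g'$ by $\exp(\eta g'(Z_i))$ and renormalizes, for some $i\le2n$ and $\eta=\pm\tau_l/4$. For $l=1,2,\dots$ in turn, as long as $|g(Z_i)-g_\mu(Z_i)|>\tau_l/4$ for some $i$, update at that point, giving $\eta$ the sign of the difference.

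By Hoeffding's lemma, each such update lowers $\mathrm{KL}(\lambda\|\mu)$ by at least $\tau_l^2/32$. Initially this divergence is at most $\log2N$. Hence, if $m_l$ is the total number of updates by the end of level $l$, summing a geometric series gives

$$\sum_l\tau_l^2m_l\le\tfrac43\cdot32\log 2N. \tag{3.1}$$

At the end of level $l$, the set of points where $|g_\mu|>3\tau_l/4$ contains those where $|g|>\tau_l$, and is contained in those where $|g|>\tau_l/2$. At most $(2n)^{2(m+1)}$ such sets can arise from $m$ updates, and this family does not depend on the order of the points.

Swap each pair $(Z_i,Z_{n+i})$ independently with probability $1/2$. Let a fixed set have $\nu$ points in the first half and $\nu'$ in the second. Then $\mathbb Ee^{(\nu-3\nu')/2}\le1$, because $e^{1/2}+e^{-3/2}\le2$. By a union bound, with probability at least $7/8$, for every $m$ all the sets arising from $m$ updates satisfy $\nu\le3\nu'+8(m+1)\log2n$. Pointwise,

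$$g^2\le n^{-1}+4\sum_l\tau_l^2\mathbb 1_{\{|g|>\tau_l\}}\qquad\text{and}\qquad\sum_l\tau_l^2\mathbb 1_{\{|g|>\tau_l/2\}}\le6g^2 .$$

Together with (3.1), this gives $nP_ng^2\le72\,nP_n'g^2+C\log N\log n$ for all $g$ on that event.

Finally, any $g$ selected from the first half satisfies $P_n'g^2\le2Pg^2$ with conditional probability at least $1/2$. So the probability that some $g$ violates $nP_ng^2\le144\,nPg^2+C\log N\log n$ is at most $1/4$. ∎

The second lemma is a Cramér–Rao bound on a simplex. The boundary is handled with the Hessian of the logarithmic barrier, as in the Dikin walk [12]. For $\lambda$ in the open simplex of $\mathbb R^S$ and a positive semidefinite matrix $A$, set $\Lambda=\mathrm{diag}(\lambda)$ and define the symmetric matrix $\Gamma=\Gamma(\lambda)$ by

$$a^\top\Gamma a=\max_{x\perp\mathbf 1}\big(2\langle a,x\rangle-x^\top(A+\Lambda^{-2})x\big). \tag{3.2}$$

**Lemma 3.2.** *If $\lambda$ has density proportional to $\exp(-\lambda^\top A\lambda/2)$ on the simplex, then $\mathrm{Cov}(\lambda)\succeq\frac14\mathbb E\Gamma(\lambda)$.*

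**Proof.** For a smooth field $\zeta$ on the open simplex with values in $\mathbf 1^\perp$, put $\delta\zeta=\langle A\lambda,\zeta\rangle-\mathrm{div}\,\zeta$. Suppose that $\delta\zeta$ is bounded and $\zeta_v=O(\lambda_v)$ for each $v$. Applying the divergence theorem on $\{\min_v\lambda_v\ge\epsilon\}$ and letting $\epsilon\to0$ gives

$$\mathbb E\,\delta\zeta=0. \tag{3.3}$$

Fix $a$, and set $\zeta=\Gamma a$, $z=\Lambda^{-1}\zeta$ and $\tilde\Gamma=\Lambda^{-1}\Gamma\Lambda^{-1}$. By (3.2), $0\preceq\tilde\Gamma\preceq\mathrm{Id}$ and

$$\langle a,\zeta\rangle=\zeta^\top A\zeta+|z|^2 .$$

In particular, $|z|\le|a|$. Differentiating the inverse of $A+\Lambda^{-2}$ on $\mathbf 1^\perp$, we find that the Jacobian of $\zeta$ is $J=2\Lambda\tilde\Gamma\,\mathrm{diag}(z)\Lambda^{-1}$. It follows that $\sigma=\delta\zeta$ is bounded, that $(J\zeta)_v=O(\lambda_v)$, and that $|\mathrm{tr}\,J^2|\le4|z|^2$. The product rule gives

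$$\delta(\langle a,\lambda\rangle\zeta)=\langle a,\lambda\rangle\sigma-\langle a,\zeta\rangle,\qquad\delta(\sigma\zeta+J\zeta)=\sigma^2-\zeta^\top A\zeta-\mathrm{tr}\,J^2 .$$

Thus (3.3) yields $\mathbb E\sigma=0$, $\mathbb E\langle a,\lambda\rangle\sigma=\mathbb E\langle a,\zeta\rangle$ and $\mathbb E\sigma^2\le4\mathbb E\langle a,\zeta\rangle$. By the Cauchy–Schwarz inequality, $\mathrm{Var}\langle a,\lambda\rangle\ge\frac14\mathbb E\langle a,\zeta\rangle$. ∎

### 3.2 The variance inside a face

Write $G=\{g_v\}$, $L=\log N$ and $\gamma=(Y_i)_{i\le n}$. Let $\theta_v=(g_v(X_i,U_i))_{i\le n}$, $\theta_\lambda=\sum\lambda_v\theta_v$ and $K=\mathrm{conv}\{\theta_v\}$. Denote by $\hat\lambda$ the weights of $\hat g$, and by $S$ their support. Then $\hat\theta=\theta_{\hat\lambda}$ is the Euclidean projection of $\gamma$ onto $K$, and $R(\hat g)-\min_FR=P\hat g^2$. Taking $c_0$ small forces $n$ to be large.

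By Hoeffding's inequality and Lemma 3.1, with probability at least $1/2$ both of the following hold:

- the conclusion of Lemma 3.1;
- $|\langle\theta_u,\theta_v\rangle|\le\sqrt{6n\log M}$ for any two distinct coordinate functions $g_u,g_v\in F$.

Fix such a design. In the rest of this section, expectations are with respect to $\gamma$. Set $k=\mathbb E\langle\gamma,\hat\theta\rangle$.

**Step 1: $k$ is large.** Form $\lfloor\sqrt n\rfloor$ disjoint groups of at least $\sqrt M/2$ coordinate functions. In each group select the vector most correlated with $\gamma$, and let $\bar\theta$ be the average of the selected vectors. Then $|\bar\theta|^2\le C\sqrt{n\log M}$. The vectors are $\sqrt n$-separated, so Sudakov's inequality gives $\mathbb E\langle\gamma,\bar\theta\rangle\ge c\sqrt{n\log M}$.

The point $\hat\theta$ maximizes $2\langle\gamma,\theta\rangle-|\theta|^2$ on $K$, and $0\in K$. Comparing it with a small constant multiple of $\bar\theta$ gives

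$$k\ge c\sqrt{n\log M}. \tag{3.4}$$

Since $\log n\le\log M$, we can choose $c_0(B)$ so small that

$$C_0B^2L\log n\le k/4 \tag{3.5}$$

and that $k/L$ exceeds any prescribed absolute constant.

**Step 2: the law of the weights.** A lexicographically minimal representation $\lambda$ of a point of $K$ is an extreme point of the set of its representations. Hence the $\theta_v$ in its support are affinely independent.

Minimality depends only on the support. Indeed, it means that no lexicographically negative $x$ satisfies $\sum x_v=0$, $\sum x_v\theta_v=0$ and $x_v\ge0$ off the support. Thus, for each possible support $S$, the corresponding values of $\gamma$ are exactly the sums $\theta_\lambda+r$, where $\lambda$ has support $S$ and $r$ lies in the cone

$$\{r:\langle r,\theta_v\rangle=\max_u\langle r,\theta_u\rangle\text{ for all }v\in S\}.$$

This cone is orthogonal to the differences of the $\theta_v$, $v\in S$. So $\langle r,\theta_\lambda\rangle$ does not depend on $\lambda$, and the gaussian density factorizes. Given $S$, the vector $\hat\lambda$ therefore has the law of Lemma 3.2 with $A=(\langle\theta_u,\theta_v\rangle)_{u,v\in S}$. With $\Sigma=(nPg_ug_v)_{u,v\in S}$, we obtain

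$$\mathbb E\,nP\hat g^2=\mathbb E\,\hat\lambda^\top\Sigma\hat\lambda\ge\tfrac14\mathbb E\,\mathrm{tr}\big(\Sigma\,\Gamma(\hat\lambda)\big). \tag{3.6}$$

Also, the derivative of $\gamma\mapsto\hat\theta$ is almost surely a projection of rank $|S|-1$. Stein's identity gives, as in [21],

$$\mathbb E|S|=k+1. \tag{3.7}$$

**Step 3: an effective dimension.** Let $T=\mathrm{diag}(t_v)_{v\in S}$, where $t_v^{-2}=\hat\lambda_v^{-2}+k\hat\lambda_v^{-1}$. Then

$$\sum_vt_v^2\le\frac1k,\qquad\sum_v\frac{\hat\lambda_v^2}{t_v^2}=|S|+k. \tag{3.8}$$

Define $Q=T(A+\Sigma)T$, $\Pi=Q(\mathrm{Id}+Q)^{-1}$ and

$$H=(A+\Sigma+T^{-2})^{-1}=T(\mathrm{Id}-\Pi)T,\qquad D=\mathrm{tr}\,\Pi=\mathrm{tr}\big((A+\Sigma)H\big).$$

We claim that

$$\mathbb ED\le C(1+\mathbb E\,nP\hat g^2). \tag{3.9}$$

Since $\mathrm{Id}-\Pi=(\mathrm{Id}-\Pi)^2+(\Pi-\Pi^2)$, we have $H=\sum_v(x_vx_v^\top+y_vy_v^\top)$, where

$$x_v=T(\mathrm{Id}-\Pi)e_v,\qquad y_v=T(\Pi-\Pi^2)^{1/2}e_v .$$

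By (3.8), $\|Tz\|_1\le|z|/\sqrt k$ for every $z$. Therefore

$$\sum_v\big(\|x_v\|_1^2+\|y_v\|_1^2\big)\le\frac{2+2\,\mathrm{tr}\,\Pi^2+\mathrm{tr}(\Pi-\Pi^2)}k\le\frac{2(1+D)}k .$$

Apply Lemma 3.1 to each $x_v$ and $y_v$, and use (3.5). This gives $\mathrm{tr}(AH)\le C_0\,\mathrm{tr}(\Sigma H)+(1+D)/2$, and hence

$$D\le2(C_0+1)\,\mathrm{tr}(\Sigma H)+1.$$

Next, replace $A+\Lambda^{-2}$ in (3.2) by the larger matrix $H^{-1}$. This shows that $\Gamma\succeq H-x_0x_0^\top$, where $x_0=H\mathbf 1/(\mathbf 1^\top H\mathbf 1)^{1/2}$. Since $x_0^\top\Sigma x_0\le x_0^\top H^{-1}x_0=1$, we get $\mathrm{tr}(\Sigma H)\le\mathrm{tr}(\Sigma\Gamma)+1$. Now (3.9) follows from (3.6).

**Step 4: selecting a few vertices.** We use an identity for determinantal sampling (cf. [7]). The matrix $Q$ is the Gram matrix of the vectors $q_v=t_v(\theta_v,\sqrt n\,g_v)\in\mathbb R^n\oplus L_2(P)$. Draw $I\subset S$ with probability $\det Q_I/\det(\mathrm{Id}+Q)$. The mean of $|I|$ is $D$. For $v\notin I$,

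$$\det Q_{I\cup\{v\}}=\det Q_I\cdot\mathrm{dist}^2\big(q_v,\mathrm{span}\{q_u:u\in I\}\big).$$

Summing over $I$ and $v$ shows that the sum of these squared distances also has mean $D$.

Put $E_I=\mathrm{span}\{\theta_u:u\in I\}$. Projecting onto $\mathbb R^n$, we find a set $I$ with $|I|+\sum_vt_v^2\,\mathrm{dist}^2(\theta_v,E_I)\le2D$. By (3.8) and the Cauchy–Schwarz inequality,

$$|I|\le2D,\qquad\sum_v\hat\lambda_v\,\mathrm{dist}(\theta_v,E_I)\le\sqrt{2D(|S|+k)}. \tag{3.10}$$

**Step 5: $D$ is large.** As in [5], we use the distance from $\gamma$ to a set of measure at least $1/2$. For any set $I$ of indices of $G$, let $\pi_I$ be the orthogonal projection onto $E_I$. Let $\mathcal C_I$ be the set of $y\in\mathbb R^n$ such that

$$|\pi_Iy|^2\le4|I|\qquad\text{and}\qquad|\langle y,\theta_v-\pi_I\theta_v\rangle|\le2\sqrt L\,\mathrm{dist}(\theta_v,E_I)\ \text{ for all }v .$$

Its gaussian measure is at least $1-1/4-2/N\ge1/2$. Put $\Xi=\max_I\big(\mathrm{dist}^2(\gamma,\mathcal C_I)-4|I|L\big)$. Gaussian concentration and a union bound give $\mathbb P(\Xi>x)\le2e^{-x/2}$ for $x\ge0$, so $\mathbb E\Xi\le4$.

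For the set $I$ in (3.10),

$$\langle\gamma,\hat\theta\rangle\le\big(\mathrm{dist}(\gamma,\mathcal C_I)+2\sqrt{|I|}\big)|\hat\theta|+\sqrt{8LD(|S|+k)} .$$

The first term on the right is at most $\frac12|\hat\theta|^2+\Xi+16LD$. Moreover, $|\hat\theta|^2\le\langle\gamma,\hat\theta\rangle$ because $0\in K$. Taking expectations and using (3.7),

$$k/2\le4+16L\,\mathbb ED+\sqrt{8L(2k+1)\,\mathbb ED}.$$

Thus $\mathbb ED\ge ck/L$. Since $k/L$ is large, (3.9) gives $\mathbb E\,nP\hat g^2\ge ck/L$. Theorem A follows from (3.4) after integrating over the design. ∎

## 4 Proof of Theorem B

For $\lambda$ in the simplex of $\mathbb R^M$, write $f_\lambda=\sum\lambda_kf_k$.

### 4.1 The choice of the penalty

Let $\gamma_1,\dots,\gamma_n$ be standard gaussian variables, independent of each other and of the data, and put $W_k=\sum_i\gamma_if_k(X_i)$. We choose the penalty so that every index maximizes the penalized vector $W$ with probability at least $1/M$. This is the dual construction of semi-discrete optimal transport [3].

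**Lemma 4.1.** *There are $w_1,\dots,w_M\in[0,\sqrt{8n\log M}]$, depending only on $F$, $P^X$ and $n$, such that for every $j$,*

$$\mathbb P\big(W_j-w_j=\max_k(W_k-w_k)\big)\ge1/M .$$

**Proof.** The function $w\mapsto\mathbb E\max_k(W_k-w_k)+M^{-1}\sum_kw_k$ is invariant under adding a constant to all coordinates. When $\min_kw_k=0$, it is at least $M^{-1}\sum_kw_k$. It therefore has a minimizer $w\ge0$ with some $w_{k_0}=0$. Its one-sided derivative there in the direction $-e_j$ is nonnegative, which is the stated inequality. Finally, $1/M\le\mathbb P(W_j-W_{k_0}\ge w_j)\le\exp(-w_j^2/8n)$. ∎

Fix $j$, and put $h_\lambda=f_\lambda-f_j$, $w(\lambda)=\langle w,\lambda\rangle-w_j$ and $\xi=Y-f_j(X)$. We use offset processes [19] and their self-bounding property [11].

**Lemma 4.2.** *For $0<\eta\le1$, the variable*

$$\Theta_\eta=\sup_\lambda\Big(\sum_i\gamma_ih_\lambda(X_i)-w(\lambda)-\eta n(P_n+P)h_\lambda^2\Big)$$

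*satisfies $\mathbb E\exp(\eta\Theta_\eta/128)\le M^9$.*

**Proof.** Write $\Theta=\Theta_\eta$. Clearly $\Theta\ge0$, and Lemma 4.1 gives $\mathbb P(\Theta=0)\ge1/M$. Let $h$ be a maximizer. Moving its weights towards $e_j$ cannot increase the objective, so the linear part is at least twice the quadratic part. Hence

$$\eta n(P_n+P)h^2\le\Theta. \tag{4.1}$$

Put $\alpha=32/\eta$. Suppose that a variable $V\ge0$ satisfies $\mathrm{Ent}(e^{tV})\le\alpha t^2\,\mathbb EVe^{tV}$ for $|t|\le1/(2\alpha)$. Then $(t^{-1}-\alpha)\log\mathbb Ee^{tV}$ is nonincreasing on this interval, and equals $\mathbb EV$ at $0$. So for $0\le t\le1/(2\alpha)$,

$$\log\mathbb Ee^{tV}\le2t\,\mathbb EV,\qquad\log\mathbb Ee^{-tV}\le-\tfrac23t\,\mathbb EV. \tag{4.2}$$

By (4.1), $|\nabla_\gamma\Theta|^2\le\Theta/\eta$. The gaussian logarithmic Sobolev inequality therefore gives (4.2) for $\Theta$, conditionally on the design.

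Next, let $m=\mathbb E_\gamma\Theta$, and let $m_i'$ be its value when $X_i$ is replaced by an independent copy $X_i'$. Keeping the maximizer $h$ and using $|h|\le2$,

$$(m-m_i')_+\le4\big(\mathbb E_\gamma[h(X_i)^2+h(X_i')^2]\big)^{1/2}\le12 .$$

By (4.1), $\sum_i\mathbb E'(m-m_i')_+^2\le16m/\eta$. For every real $t$, [6, Theorem 6.15] states that

$$\mathrm{Ent}(e^{tm})\le\sum_i\mathbb E\,e^{tm}\tau\big(-t(m-m_i')_+\big),\qquad\tau(x)=x(e^x-1).$$

Since $\tau(x)\le2x^2$ on $[-1,1]$, (4.2) holds for $m$ as well.

Take $t=\eta/128$ and apply (4.2) first to $\Theta$ and then to $m$. We get $1/M\le\mathbb Ee^{-t\Theta}\le\exp(-\frac49t\,\mathbb Em)$, and therefore $\mathbb Ee^{t\Theta}\le\exp(4t\,\mathbb Em)\le M^9$. ∎

**Lemma 4.3.** *There is $s_0=s_0(b)\ge1$ with the following property. For every $s_1\ge s_0$ and $u>0$, with probability at least $1-2e^{-u}$, for all $\lambda$ and all $s\in[s_0,s_1]$,*

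$$(P_n-P)\big(\xi h_\lambda-\tfrac58h_\lambda^2\big)-\tfrac18(P_n+P)h_\lambda^2-\frac snw(\lambda)\le C(s_1)\frac{\log M+u}n .$$

**Proof.** Let $\Psi_s$ be $n$ times the supremum of the left-hand side over $\lambda$. It is convex in $s$, so it suffices to treat the two endpoints.

Introduce an independent copy of the sample, and note that

$$\tfrac18(P_n+P)h^2\ge\tfrac1{16}\mathbb E'(P_n+P_n')h^2+\tfrac1{16}Ph^2.$$

Symmetrization with random signs $\epsilon_i$ then gives, for $t>0$,

$$\mathbb Ee^{t\Psi_s}\le\mathbb E\exp\Big(2t\sup_\lambda\Big[\sum_i\epsilon_i\varphi_i(h_\lambda(X_i))-\frac n{32}(P_n+P)h_\lambda^2-\frac s2w(\lambda)\Big]\Big),$$

where $\varphi_i(x)=\xi_ix-\frac58x^2$. This function vanishes at $0$ and is $(|Y_i|+4)$-Lipschitz on $[-2,2]$.

The contraction argument [18, Theorem 4.12] lets us replace $\varphi_i(x)$ by $(|Y_i|+4)x$. The offset terms do not affect this argument: when one sign varies, the replacement can only increase both the sum and the maximum of the two resulting suprema.

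Given the design, the variables $\epsilon_i(|Y_i|+4)$ are independent, symmetric and $Cb$-subgaussian. Comparing integrated tails shows that they are dominated in the convex order by $s\gamma_i/2$ whenever $s\ge s_0(b)$. Hence $\mathbb Ee^{t\Psi_s}\le\mathbb E\exp(ts\Theta_\eta)$ with $\eta=1/(16s)$. Lemma 4.2 and Markov's inequality finish the proof. ∎

### 4.2 The enlarged dictionary

Let $p=\min\{\lfloor N/(3M)\rfloor,\lceil Mn^2e^{\sqrt n}\rceil\}$, and from now on put $L=\log p$. If $c_0$ is small, then $n$ is large, $p\ge Mn^2$, $L\gtrsim\min\{\log N,\sqrt n\}$, and $L/n$ is as small as we wish.

Choose functions $\phi_1,\dots,\phi_p$ of $U$ that are independent and uniform on $[-\sqrt3,\sqrt3]$, and write $\phi_\beta=\sum\beta_l\phi_l$. For a constant $K_0=K_0(b,\kappa)$ to be fixed below, define

$$a_k=K_0\,\frac{\sqrt{8n\log M}-w_k}{\sqrt{nL}},\qquad G=F\cup\{f_k\pm a_k\phi_l:\ k\le M,\ l\le p\}.$$

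Then $|G|\le N$, and $0\le a_k\le\bar a:=K_0\sqrt{8(\log M)/L}\le3K_0$, so $G$ is uniformly bounded. Moreover,

$$\mathrm{conv}(G)=\{f_\lambda+\phi_\beta:\|\beta\|_1\le\langle a,\lambda\rangle\},\qquad R(f_\lambda+\phi_\beta)=R(f_\lambda)+|\beta|^2. \tag{4.3}$$

Let $f_j$ minimize $R$ on $F$. The residual is always bounded by a constant, so we may assume $u\le cn$. It also suffices to obtain a failure probability $Ce^{-u}$. Set

$$\rho=\sqrt{\frac{\log M+u}n},\qquad\varepsilon=\frac1L\sqrt{\frac{\log M}n}+\rho^2 .$$

By (1.2) and the Paley–Zygmund inequality, $\mathbb P(|\xi|\ge\kappa/2)\ge c$. Hoeffding's and Bernstein's inequalities then show that, with probability at least $1-2e^{-cn}$,

$$P_n\xi^2\le C\qquad\text{and}\qquad|\{i:|\xi_i|\ge\kappa/2\}|\ge cn. \tag{4.4}$$

The next two lemmas are conditional on data $(X_i,Y_i)_{i\le n}$ satisfying (4.4). Put $V_l=P_n\xi\phi_l$.

**Lemma 4.4.** *There is $t$ with $c_2\sqrt{L/n}\le t\le C_2\sqrt{L/n}$, where $c_2,C_2$ do not depend on $K_0$, such that with probability at least $1-Ce^{-u}$,*

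$$|\{l:|V_l|>t\}|\ge\tfrac12\sqrt{n\log M}\qquad\text{and}\qquad\sum_l(|V_l|-t)_+^2\lesssim\varepsilon .$$

**Proof.** The $V_l$ are independent, identically distributed, symmetric and log-concave. Let $q=\sqrt{n\log M}+8u\le n$, and define $t$ by $\mathbb P(|V_1|>t)=q/p$. Note that $e^{-L}\le q/p\le e^{-L/2}$. Hoeffding's inequality gives the upper bound on $t$.

For the lower bound, divide the indices in (4.4) into $m=\lfloor L/8\rfloor$ blocks of size at least $cn/m$. By the Paley–Zygmund inequality, the sum of $\xi_i\phi_1(U_i)$ over each block exceeds $c\sqrt{n/m}$ with probability at least $3/32$. The sum over the remaining indices is nonnegative with probability at least $1/2$. So $\mathbb P(V_1>c\sqrt{L/n})\ge e^{-4m}\ge q/p$, as required.

By Chernoff's bound, at least $q/2$ of the $|V_l|$ exceed $t$, except with probability $e^{-q/8}\le e^{-u}$.

The function $x\mapsto\mathbb P(|V_1|>x)$ is log-concave on $[0,\infty)$ and equals $1$ at $0$. Hence $\mathbb P(|V_1|>t+x)\le(q/p)e^{-xL/(2t)}$, and

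$$\mathbb E\sum_l(|V_l|-t)_+^2\le8qt^2/L^2\lesssim q/(nL)\lesssim\varepsilon .$$

The square root of this sum is a convex, $C/\sqrt n$-Lipschitz function of the independent bounded variables $\phi_l(U_i)$. By the convex concentration inequality [6, Theorem 6.10], it exceeds its mean by at most $C\sqrt{u/n}$, except with probability $e^{-u}$. ∎

**Lemma 4.5.** *With probability at least $1-Ce^{-u}$, for all $\lambda$ and all $\beta\in\bar aB_1^p$,*

$$P_n\phi_\beta^2\le2|\beta|^2+C\rho^2,\qquad P_n(h_\lambda+\phi_\beta)^2\ge\tfrac9{10}\big(P_nh_\lambda^2+|\beta|^2\big)-C\rho^2 .$$

**Proof.** The matrix $\Phi=(\phi_l(U_i))_{i,l}$ has independent, bounded, centered entries of variance one. Write $\ell(\cdot)$ for the gaussian mean width and $\mathrm{rad}(\cdot)$ for the Euclidean radius. We use two known bounds, for bounded sets $\mathcal T,\mathcal T'$ containing $0$. By [20], with probability at least $1-2e^{-u}$,

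$$\sup_{\beta\in\mathcal T}\big||\Phi\beta|-\sqrt n|\beta|\big|\lesssim\ell(\mathcal T)+\sqrt u\,\mathrm{rad}(\mathcal T).$$

By the subgaussian Chevet inequality [23, Theorem 8.7.1],

$$\mathbb E\sup_{\beta\in\mathcal T,\,y\in\mathcal T'}\langle\Phi\beta,y\rangle\lesssim\ell(\mathcal T)\,\mathrm{rad}(\mathcal T')+\ell(\mathcal T')\,\mathrm{rad}(\mathcal T).$$

Take $\mathcal T=\bar aB_1^p$ and $\mathcal T'=\{n^{-1/2}(h_\lambda(X_i))_{i\le n}\}$. Both sets are convex, contain $0$, and have width $O(\sqrt{\log M})$. The first bound gives

$$\big|(P_n\phi_\beta^2)^{1/2}-|\beta|\big|\lesssim\rho .$$

Apply the second bound, followed by convex concentration, to the intersections of $\mathcal T$ and $\mathcal T'$ with the Euclidean balls of radius $r$. On these sets, with probability at least $1-e^{-u}$,

$$|P_nh_\lambda\phi_\beta|\le C\big(r\rho+r^2\sqrt{u/n}\big)\le r^2/20,$$

provided that $r$ is a large constant multiple of $\rho$ and $u\le cn$. By homogeneity, for all $\lambda$ and $\beta\in\mathcal T$,

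$$2|P_nh_\lambda\phi_\beta|\le\tfrac1{20}\big(P_nh_\lambda^2+|\beta|^2+2r^2\big).$$

Both claims follow by expanding the square. ∎

**Proof of Theorem B.** Set $K_0=s_0/c_2$. Then $s=K_0t\sqrt{n/L}$ belongs to the fixed interval $[s_0,s_0C_2/c_2]$. We work on the events of Lemmas 4.3–4.5.

Define $\beta^\circ$ by spreading the mass $a_j$ equally over $\{l:|V_l|>t\}$, with the signs of the $V_l$. Then $f_j+\phi_{\beta^\circ}\in\mathrm{conv}(G)$, and

$$\langle V,\beta^\circ\rangle\ge ta_j,\qquad|\beta^\circ|^2\le\frac{2\bar a^2}{\sqrt{n\log M}}\lesssim\varepsilon,\qquad P_n\phi_{\beta^\circ}^2\lesssim\varepsilon .$$

Let $\hat g=f_\lambda+\phi_\beta$ be any empirical minimizer, and write $h=h_\lambda$ and $d=h+\phi_\beta$. The first-order optimality condition gives $P_n(\xi-d)(d-\phi_{\beta^\circ})\ge0$. Therefore

$$\tfrac9{10}P_nd^2\le P_n\xi h+\langle V,\beta-\beta^\circ\rangle+C\varepsilon .$$

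Since $\|\beta\|_1\le\langle a,\lambda\rangle$, Lemma 4.4 and the definition of the $a_k$ give

$$\langle V,\beta-\beta^\circ\rangle\le t\big(\langle a,\lambda\rangle-a_j\big)+|\beta|\Big(\sum_l(|V_l|-t)_+^2\Big)^{1/2}\le-\frac snw(\lambda)+\tfrac3{10}|\beta|^2+C\varepsilon .$$

Combining these two bounds with Lemma 4.5,

$$\tfrac34P_nh^2+\tfrac12|\beta|^2\le P_n\xi h-\frac snw(\lambda)+C\varepsilon .$$

By (4.3), it follows that

$$\begin{aligned}\tfrac12\big(R(\hat g)-R(f_j)\big)&=\tfrac12Ph^2-P\xi h+\tfrac12|\beta|^2\\&\le(P_n-P)\big(\xi h-\tfrac58h^2\big)-\tfrac18(P_n+P)h^2-\frac snw(\lambda)+C\varepsilon .\end{aligned}$$

Lemma 4.3 bounds the right-hand side by $C\varepsilon$. Since $L\gtrsim\min\{\log N,\sqrt n\}$, this is the claimed estimate. ∎

## Appendix

We show that enlargements can be useless without the auxiliary variable. In the range considered, taking $\mathcal K=\mathrm{conv}(F)$ below also raises the worst-case lower bound (1.1) by a factor $\log M$, to the rate of convex aggregation.

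**Proposition C.** *Let $n$ be large and $n\le M\le\exp(n^{1/3})$. There are a couple $(X,Y)$ with $|Y|=1$ and a dictionary $F$ of at most $M$ functions bounded by $1$ with the following property. With probability at least $3/4$, for every class $\mathcal K\supset\mathrm{conv}(F)$ of functions of $X$, the empirical minimizer $\hat f$ in $\mathcal K$ satisfies*

$$R(\hat f)\ge\min_{f\in F}R(f)+c\sqrt{(\log M)/n}.$$

**Proof.** Let $X$ be uniform on $d=\lfloor\epsilon\sqrt{n\log M}\rfloor$ points, where $\epsilon$ is a small absolute constant. Let $Y$ be an independent random sign.

By [8], for large $d$ and $m>d\log^2d$, there are $m$ vectors in $\{-1,1\}^d$ whose absolute convex hull contains $c(B_\infty^d\cap\sqrt{\log(m/d)}\,B_2^d)$. Take $m=\lfloor(M-1)/2\rfloor$, so that $\log(m/d)\ge\frac14\log M$. Let $F$ consist of these vectors, their opposites and $0$.

Since $n/d\ge n^{1/3}$, with probability tending to one every point is sampled between $n/(2d)$ and $2n/d$ times. The vector $\bar Y$ of average labels is then the unique empirical minimizer among all functions of $X$. By Hoeffding's and Chebyshev's inequalities, with probability tending to one,

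$$\|\bar Y\|_\infty\le c\qquad\text{and}\qquad\frac{d^2}{4n}\le|\bar Y|^2\le\frac{4d^2}n\le4\epsilon^2\log M .$$

For small $\epsilon$, this places $\bar Y$ in $\mathrm{conv}(F)$. Thus $\hat f=\bar Y$, and its residual is $|\bar Y|^2/d\ge d/(4n)$. ∎
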